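# The Exact Number of Suprema and Infima for Stochastic Convex Programs with Infinite Horizon

Claude

*Autonomous unpublished manuscript*

**Summary:** We consider convex programs with infinitely many periods, $d\ge1$ state variables, lower semicontinuous random data, and an objective depending on the initial state. The optimal value is proved to be measurable, without any compactness or Slater assumption. It is obtained from functions of finitely many periods by $d+2$ countable suprema and infima. For every $d$, an example with one control variable per period shows that $d+1$ such operations do not suffice.

In [1] Kall and Oettli established the measurability of optimal values by writing them, under suitable hypotheses, in the form $\sup_n\inf_i\Phi_{in}(\omega)$. One consequence, [1, Corollary 3], which is also contained in [2], reads as follows.

(KO) *If $X\subset\mathbb R^n$ is closed and convex, and $F,f:X\times\Omega\to\mathbb R$ are lower semicontinuous and convex in $x$ and measurable in $\omega$, then $\inf\{F(x,\omega)\mid x\in X,\ f(x,\omega)\le0\}$ is measurable.*

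We determine how far the method of countable suprema and infima reaches when infinitely many such programs are linked by $d$ state variables. It always succeeds, but in the worst case each additional state variable costs exactly one more operation (Theorems 1 and 2). In particular no formula of fixed length serves for all $d$.

For general dynamic programs with Borel data the optimal value is only known to be universally measurable, and it need not be Borel [3]. Results on infinite horizon problems usually rest on compactness or other regularity conditions; see for instance [4], [5]. For a finite horizon, compactness has been replaced by a condition on directions of recession [6]. We know of no earlier proof of measurability in the present generality, and of no earlier lower bound that grows with $d$.

Several tools are borrowed. Passing to a face which contains all feasible points is the facial reduction of [7]. Lemma 2 is an argument of Mittag-Leffler type; a related factoring out of unbounded directions occurs, for a single polyhedral relation, in [8, Section 8]. Lemmas 8 and 9 give convex realizations of the jump and of true stages, two devices from recursion theory.

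**1.** Let $\Omega$ be a measurable space and let $d\ge1$. For $t=0,1,\dots$ let $X_t$ be a closed convex subset of $\mathbb R^d\times\mathbb R^{m_t}\times\mathbb R^d$, the numbers $m_t\ge0$ being arbitrary. Let $F:\mathbb R^d\times\Omega\to\mathbb R$ and $f_t:X_t\times\Omega\to\mathbb R$ be lower semicontinuous and convex for each fixed $\omega$, and measurable in $\omega$ at each fixed point. A *trajectory* is a sequence of states $x_t$ and controls $u_t$ with

$$(x_t,u_t,x_{t+1})\in X_t,\qquad f_t(x_t,u_t,x_{t+1},\omega)\le0\qquad(t=0,1,\dots).\tag{1}$$

The optimal value $\Phi(\omega)$ is the infimum of $F(x_0,\omega)$ over all trajectories, with $\inf\emptyset=+\infty$. As in [1], the minimization is carried out separately for each $\omega$. The *feasibility set* consists of those $\omega$ for which a trajectory exists.

Let $\mathfrak A_T$ be the $\sigma$-algebra generated by the functions $F(x,\cdot)$ and $f_t(x,u,x',\cdot)$, $t<T$. An extended real function has *finite horizon* if it is $\mathfrak A_T$-measurable for some $T$. A function is *given by $k$ operations* if it equals

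$$\operatorname*{ext}_{i_1}\cdots\operatorname*{ext}_{i_k}\ \varphi_{i_1\dots i_k}(\omega),$$

where each ext is a supremum or an infimum over $\mathbb N$ and each $\varphi_{i_1\dots i_k}$ has finite horizon.

Given any algebra $\mathfrak A$ of subsets of a set $\Omega$, put $\Sigma_0=\mathfrak A$. Let $\Pi_n$ consist of the complements of sets in $\Sigma_n$, and $\Sigma_{n+1}$ of the countable unions of sets in $\Pi_n$. These classes are closed under finite unions and intersections, and $\Sigma_n\cup\Pi_n\subset\Sigma_{n+1}\cap\Pi_{n+1}$. On a subset of $\Omega$, the trace algebra generates the traces of these classes. For the program (1) we take $\mathfrak A=\bigcup_T\mathfrak A_T$.

**Lemma 1:** *Let $k\ge1$. A function $\psi$ is given by $k$ operations, the first of them a supremum, if and only if $\{\psi>r\}\in\Sigma_k$ for all real $r$. The same holds with "infimum" and $\{\psi<r\}$.*

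Proof: Necessity follows by induction. If $\chi$ is given by $k-1$ operations, then either all sets $\{\chi>r\}$ or all sets $\{\chi<r\}$ lie in $\Sigma_{k-1}$. In both cases all sets $\{\chi>r\}$ lie in $\Sigma_k$, and this property is preserved by countable suprema.

Conversely, $\psi$ is the supremum over rational $r$ of the functions equal to $r$ on $\{\psi>r\}$ and to $-\infty$ elsewhere. Express $\{\psi>r\}$ by $k$ alternating unions and intersections of sets from $\mathfrak A$, and merge the two leading suprema. For the last assertion consider $-\psi$. q.e.d.

**2.** In this section $\omega$ plays no role. We use the calculus of relative interiors and recession cones from [9, §§6, 8].

Let $E_t$ be the Euclidean space of tuples $\xi=(x_0,u_0,\dots,u_{t-1},x_t)$, and write $x_s(\xi)$ for the state of $\xi$ at time $s$. A *chain* $P$ is a sequence of closed convex sets $P_t\subset E_t$ such that for $t\le T$:

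- the initial part in $E_t$ of any $\xi\in P_T$ belongs to $P_t$;
- if this initial part is replaced by any $\eta\in P_t$ with $x_t(\eta)=x_t(\xi)$, the result belongs to $P_T$.

We call the second operation *splicing*. A *thread* is an infinite sequence all of whose initial parts belong to the respective $P_t$. With $\dim\emptyset=-1$, put

$$U_{t,T}=\{x_t(\xi)\mid\xi\in P_T\},\qquad V_t=\bigcap_{T\ge t}\operatorname{cl}U_{t,T},\qquad w_t=\min_{T\ge t}\dim U_{t,T}.$$

The convex sets $U_{t,T}$ decrease with $T$. The *width* of $P$ is $w(P)=\liminf_t w_t\le d$. It equals $-1$ exactly when some $P_t$ is empty.

Imposing closed convex constraints on individual states turns a chain into a chain. In particular

$$P'_t=\{\xi\in P_t\mid x_s(\xi)\in V_s\text{ for all }s\le t\}$$

defines a chain $P'$, which has the same threads as $P$.

**Lemma 2:** *Let $P$ have width $e\ge0$ and no thread. Then for every sufficiently large $\tau$ with $w_\tau=e$ there is $T\ge\tau$ such that*

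$$\dim U_{\tau,T}=e,\qquad V_\tau\cap\operatorname{ri}U_{\tau,T}=\emptyset.\tag{2}$$

*For these $\tau$ we have $\dim V_\tau\le e-1$. Moreover $e\ge1$ and $w(P')\le e-1$.*

Proof: Suppose the first assertion fails for infinitely many $\tau$. Choose $\tau_0<\tau_1<\cdots$ among them such that $C_j^k=U_{\tau_j,\tau_k}$ has dimension $e$ for all $k>j$. For each $j$ identify the common affine hull of these sets with $\mathbb R^e$, and put

$$O_j^k=\operatorname{int}C_j^k,\qquad D_j=\bigcap_{k>j}O_j^k.$$

The convex set $V_{\tau_j}\subset\operatorname{cl}C_j^k$ meets $O_j^k$, so its relative interior lies in $O_j^k$. Hence $D_j\ne\emptyset$.

Consider the convex relations

$$R_j=\{(x_{\tau_j}(\xi),x_{\tau_{j+1}}(\xi))\mid\xi\in P_{\tau_{j+2}}\},\qquad G_j=\operatorname{ri}R_j.$$

For a relation $R$ write $R^{-1}(Y)=\{x\mid(x,y)\in R\text{ for some }y\in Y\}$. The range of $R_j$ is $C_{j+1}^{j+2}$, and splicing gives $R_j^{-1}(C_{j+1}^k)=C_j^k$ for $k\ge j+2$. Taking relative interiors [9, Theorems 6.5, 6.6], we find that $G_j$ has range $O_{j+1}^{j+2}$ and that $G_j^{-1}(O_{j+1}^k)=O_j^k$.

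For $i<j$ let $G_{ij}$ be the composition of $G_i,\dots,G_{j-1}$. It is convex and relatively open, its range is $O_j^{j+1}$, and $G_{ij}^{-1}(O_j^k)=O_i^k$ for $k>j$.

Call a linear subspace $N\subset\mathbb R^e$ *negligible for $(i,j)$* if

$$G_{ij}^{-1}(O_j^k+N)=O_i^k\quad\text{for all }k>j.$$

Let $\mu_{ij}$ be the largest dimension of such a subspace. A subspace negligible for $(i+1,j)$ is negligible for $(i,j)$. Thus $\limsup_j\mu_{ij}$ is nonincreasing in $i$, and it equals a constant $\mu$ for $i\ge i_0$.

Fix $i\ge i_0$, and choose $j>i+1$ with $\mu_{i+1,j}=\mu$ and $\mu_{ij}\le\mu$. We obtain a subspace $N$ which is negligible for both $(i+1,j)$ and $(i,j)$, and has maximal dimension for $(i,j)$. Put

$$G=G_{ij}+(\{0\}\times N),\qquad Z=\bigcap_{k>j}(O_j^k+N).$$

The set $G$ is convex and relatively open, and $G^{-1}(Y)=G_{ij}^{-1}(Y)$ whenever $Y+N=Y$. We claim that

$$D_i\subset\operatorname{cl}G_{ij}^{-1}(Z).\tag{3}$$

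Let $x\in D_i$. The closed convex sets

$$B_k=\{y\in\operatorname{cl}(O_j^k+N)\mid(x,y)\in\operatorname{cl}G\}\qquad(k>j)$$

are nonempty, decreasing, and invariant under $N$. Suppose they had a common direction of recession $v\notin N$. By [9, Theorem 8.3], $(0,v)$ would be a direction of recession of $G$, and $v$ one of every $O_j^k+N$.

Take $(x',y)\in G_{ij}$ with $y\in O_j^k+N+\lambda v$. If $\lambda\ge0$, then $y\in O_j^k+N$. If $\lambda<0$, then $(x',y-\lambda v)\in G$ and $y-\lambda v\in O_j^k+N$. In both cases $x'\in O_i^k$. So $N+\mathbb Rv$ would be negligible for $(i,j)$, contrary to maximality.

The sets $B_k\cap N^\perp$ therefore have no common direction of recession. Hence they are eventually compact and have a common point $y$. Choose $y^*\in D_j$ and $x^*$ with $(x^*,y^*)\in G_{ij}$. For $0<\lambda\le1$ the point $(1-\lambda)(x,y)+\lambda(x^*,y^*)$ lies in $G$, and its second component lies in $Z$. Letting $\lambda\to0$ proves (3).

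Since $N$ is negligible for $(i+1,j)$, we have

$$G_{ij}^{-1}(Z)\subset G_i^{-1}(D_{i+1})\subset D_i.$$

By (3), the first projection of the convex set $G_i\cap(\mathbb R^e\times D_{i+1})$ is thus a dense subset of $D_i$. Its second projection is $D_{i+1}$. Its relative interior consequently projects onto $\operatorname{ri}D_i$ and onto $\operatorname{ri}D_{i+1}$.

So for all $i\ge i_0$, each point of $\operatorname{ri}D_i$ has an $R_i$-successor in $\operatorname{ri}D_{i+1}$. Choosing successors one after another and splicing, we obtain a thread. This contradiction proves (2).

By (2), $V_\tau$ lies in the relative boundary of $U_{\tau,T}$. Hence $\dim V_\tau\le e-1$, and $w(P')\le e-1$. If $e=0$, then $V_\tau$ and $U_{\tau,T}$ would be the same singleton, which (2) excludes. q.e.d.

Passing from $P$ to $P'$ will cost two operations. This is too expensive when the width falls by only one. In that case we shall recover the affine hull of $V_\tau$ from a single set $P_T$, up to a countable choice.

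For given $e\ge1$, a *test* is a tuple $c=(\tau,T,M,q_1,\dots,q_e)$ with integers $0\le\tau\le T$, $M\ge1$ and points $q_i\in\mathbb Q^d$. We call $\tau$ its *time*. The chain $P$ *passes* $c$ if:

(a) $\dim U_{\tau,T}\le e$, and $P_T$ contains a point of norm less than $M$;

(b) the points $p_1,\dots,p_e$ of the compact convex set $C=\{x_\tau(\xi)\mid\xi\in P_T,\ \|\xi\|\le M\}$ nearest to $q_1,\dots,q_e$ are affinely independent;

(c) $p_1,\dots,p_e\in V_\tau$.

**Lemma 3:** *If $P$ has no thread, $w(P)=e\ge1$ and $w(P')=e-1$, then $P$ passes tests with arbitrarily large times.*

Proof: Take a large $\tau$ with $w_\tau=e$, and $T$ as in (2). The states at time $\tau$ of elements of $P'_T$ lie in $V_\tau\cap U_{\tau,T}$. Since $w(P')=e-1$, this intersection contains a simplex $\Delta$ of dimension $e-1$. Choose $M$ so large that (a) holds and $\Delta\subset C$.

By (2) the barycentre of $\Delta$ is a relative boundary point of $U_{\tau,T}$. Hence there is a vector $a\ne0$, parallel to $\operatorname{aff}U_{\tau,T}$, such that $\langle a,\cdot\rangle$ attains its maximum over $U_{\tau,T}$ at every point of $\Delta$. Let $L$ be the space of vectors orthogonal to $\operatorname{aff}U_{\tau,T}$.

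The points $q=p+\lambda a+l$ with $p\in\operatorname{ri}\Delta$, $\lambda>0$, $l\in L$ form an open subset of $\mathbb R^d$. The point of $C$ nearest to such a $q$ is $p$. Rational $q$ therefore yield a dense set of points $p\in\Delta\subset V_\tau$, among which we choose $e$ affinely independent ones. q.e.d.

**3.** Let $\Gamma_t$ be the space of closed convex subsets of $E_t$, the empty set included, with the Fell topology. A subbase consists of the sets $\{C\mid C\cap O\ne\emptyset\}$ with $O$ open and $\{C\mid C\cap K=\emptyset\}$ with $K$ compact. This topology is separable and metrizable, and it is generated by the functions $\operatorname{dist}(q,\cdot)$ with $q$ rational [10, Chapter 5].

Open subsets of $E_t$ are $\sigma$-compact, and open subsets of $\Gamma_0\times\dots\times\Gamma_T$ are countable unions of finite intersections of subbasic sets. This gives two rules for a mapping $g=(g_0,\dots,g_T)$ into this product.

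(R1) If $\{\omega\mid g_t(\omega)\cap K\ne\emptyset\}\in\Pi_n$ for all $t$ and all compact $K$, then inverse images of open sets under $g$ lie in $\Sigma_{n+1}$.

(R2) If $g$ is defined on a metric space and each set $\{(y,\xi)\mid\xi\in g_t(y)\}$ is closed, then inverse images of open sets are $F_\sigma$, and those of closed sets are $G_\delta$.

In the next two lemmas $\Omega$ is any set with an algebra $\mathfrak A$, and $P(\omega)$ is a chain for each $\omega$. We say that $P$ has *rank* $n\ge1$ if, for every $T$, inverse images of closed sets under $\omega\mapsto(P_0(\omega),\dots,P_T(\omega))$ lie in $\Sigma_n$. Inverse images of $F_\sigma$ sets then lie in $\Sigma_n$, and those of $G_\delta$ sets lie in $\Pi_n$. An open or closed condition on $(P_0,\dots,P_T)$ thus defines a set in $\Sigma_n\cap\Pi_n$.

**Lemma 4:** *If $P$ has rank $n$, then $P'$ has rank $n+2$, and $\{\dim V_\tau\ge e\}\in\Sigma_{n+1}$ for all $\tau$ and $e$.*

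Proof: Let $K\subset E_t$ be compact. Then $P'_t$ meets $K$ if and only if, for every $k\ge1$, there are $\xi\in P_t$ and $\eta^0,\dots,\eta^t\in P_{t+k}$ with

$$\operatorname{dist}(\xi,K)<1/k,\qquad\|x_s(\xi)-x_s(\eta^s)\|<1/k\quad(s\le t).$$

Indeed, any cluster point of such $\xi$ as $k\to\infty$ lies in $P'_t\cap K$. For fixed $k$ the condition is open in $(P_t,P_{t+k})$. Hence $\{P'_t\cap K\ne\emptyset\}\in\Pi_n$. By (R1), inverse images of closed sets under $(P'_0,\dots,P'_T)$ lie in $\Pi_{n+1}\subset\Sigma_{n+2}$.

Similarly, $V_\tau$ meets a compact set $K\subset\mathbb R^d$ if and only if each $U_{\tau,\tau+k}$ contains a point at distance less than $1/k$ from $K$. So (R1) applies to $V_\tau$. Having dimension at least $e$ is an open condition. q.e.d.

**Lemma 5:** *Let $P$ have rank $n$, and let $e\ge-1$. Then there is $S\in\Sigma_{n+e+1}$ with*

$$\{P\text{ has no thread and }w(P)\le e\}\subset S\subset\{P\text{ has no thread}\}.$$

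Proof: We use induction on $e$, simultaneously for all $\Omega$, $\mathfrak A$, $P$ and $n$. For $e\le0$, Lemma 2 allows us to take $S=\bigcup_t\{P_t=\emptyset\}\in\Sigma_n$.

Let $e\ge1$. Apply the induction hypothesis to $P$ with $e-1$, and to $P'$, which has rank $n+2$, with $e-2$. The union $S^*$ of the two resulting sets lies in $\Sigma_{n+e+1}$. By Lemma 2 it remains to cover those $\omega$ for which

$$P\text{ has no thread},\qquad w(P)=e,\qquad w(P')=e-1.\tag{4}$$

For $e=1$ there are none, because a chain of width $0$ has a thread. So let $e\ge2$.

We first show that the set $A_c$ of those $\omega$ for which $P(\omega)$ passes the test $c$ lies in $\Pi_n$. The first condition in (a) is closed in $P_T$, and the second is open. Where the second holds, the points of $P_T$ of norm less than $M$ are dense among those of norm at most $M$. There $C$ depends continuously on $P_T$ in the Hausdorff metric, and so do the $p_i$. Thus (a) and (b) define a locally closed subset of $\Gamma_T$ on which the $p_i$ are continuous. On this subset, (c) is the conjunction of the relatively open conditions $\operatorname{dist}(p_i,U_{\tau,\tau+k})<1/k$ on $(P_T,P_{\tau+k})$. Hence $A_c\in\Pi_n$.

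For $s\in\mathbb N$ let $\Omega_s$ be the set of $\omega$ such that

(i) $P$ passes tests with arbitrarily large times;

(ii) whenever $T\ge\tau\ge s$ and $\dim U_{\tau,T}\le e$, we have $\dim V_\tau\le e-1$.

Condition (i) defines a set in $\Pi_{n+2}$. By Lemma 4, condition (ii) defines a set in $\Pi_{n+1}$. Since $e\ge2$,

$$\Omega_s\in\Pi_{n+2}\subset\Sigma_{n+e+1}.\tag{5}$$

If $\omega$ satisfies (4), then $w_\tau\ge e$ for all large $\tau$. Lemmas 2 and 3 then show that $\omega$ belongs to some $\Omega_s$.

Fix $s$ and an enumeration of the tests. For $\omega\in\Omega_s$ let $c_0(\omega)$ be the first passed test with time at least $s$. Let $c_{k+1}(\omega)$ be the first passed test whose time exceeds the time $\tau_k$ of $c_k(\omega)$. Let $H_k$ be the affine hull of the points $p_1,\dots,p_e$ belonging to $c_k(\omega)$. It has dimension $e-1$, and (a), (c) and (ii) give $V_{\tau_k}\subset H_k$. Hence the chain

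$$Q_t=\{\xi\in P_t\mid x_{\tau_k}(\xi)\in H_k\text{ whenever }\tau_k\le t\}$$

has the same threads as $P$, and $w(Q)\le e-1$.

We show that $Q$ has rank $n+1$ on $\Omega_s$. Fix $T$, and partition $\Omega_s$ according to the values of $c_0,\dots,c_T$. There are countably many pieces. Each is the trace of a finite Boolean combination of sets $A_c$, hence of a set in $\Sigma_{n+1}$.

Since $\tau_k\ge k$, on each piece we have $(Q_0,\dots,Q_T)=h(P_0,\dots,P_{T^*})$ with a fixed $T^*$ and a fixed mapping $h$. The domain of $h$ is the locally closed set on which (a) and (b) hold for the tests in question. The $p_i$ are continuous and affinely independent there, so (R2) applies to $h$. The inverse image of a closed set under $h$ is therefore $G_\delta$, and it pulls back to a set in $\Pi_n\subset\Sigma_{n+1}$. Taking the union over the pieces proves the assertion on the rank.

The induction hypothesis, applied on $\Omega_s$ to $Q$ with $e-1$, gives a set $S_s$ which is the trace on $\Omega_s$ of a set in $\Sigma_{n+e+1}$. By (5), $S_s$ itself lies in $\Sigma_{n+e+1}$. Put $S=S^*\cup\bigcup_sS_s$. q.e.d.

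**Theorem 1:** *Under the assumptions of Section 1 the feasibility set lies in $\Pi_{d+2}$, and $\Phi$ is given by $d+2$ operations, the first of them a supremum. In particular $\Phi$ is measurable.*

Proof: For $r\in\mathbb Q\cup\{+\infty\}$ let $P_T(\omega)$ consist of those $\xi\in E_T$ which satisfy (1) for $t<T$ and $F(x_0,\omega)\le r$. These sets form a chain of width at most $d$.

By (KO) the functions $\operatorname{dist}(q,P_T(\omega))$ are $\mathfrak A_T$-measurable. Thus $(P_0,\dots,P_T)$ is $\mathfrak A_T$-measurable, and $P$ has rank $1$. By Lemma 5, the set $N_r$ of those $\omega$ for which $P(\omega)$ has no thread lies in $\Sigma_{d+2}$.

The feasibility set is the complement of $N_{+\infty}$. For real $a$, the set $\{\Phi>a\}$ is the union of the $N_r$ with rational $r>a$. Now apply Lemma 1. q.e.d.

**Corollary 1:** *Let $F_t:X_t\times\Omega\to[0,\infty)$ satisfy the same assumptions as $f_t$. Then the infimum of $\sum_tF_t(x_t,u_t,x_{t+1},\omega)$ over all trajectories is measurable.*

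Proof: Add a state variable $z_t\ge0$ with the constraints $F_t+z_{t+1}\le z_t$, and minimize $z_0$. q.e.d.

**4.** We turn to the lower bound. Now $\Omega=\{0,1\}^{\mathbb N}$, and $\Sigma^0_n,\Pi^0_n$ are the usual Borel classes, built from the algebra of clopen sets. We call a program (1) *simple* if $F=0$, $m_t=1$, $X_t=\mathbb R^{2d+1}$, and each $f_t$ depends on only finitely many coordinates of $\omega$. Its optimal value is $0$ on the feasibility set and $+\infty$ elsewhere. Its classes $\Sigma_n,\Pi_n$ are contained in $\Sigma^0_n,\Pi^0_n$.

A *system of dimension $d$* is a sequence of convex $\sigma$-compact sets $W_t(\omega)\subset[0,1]^d\times[0,1]^d$, each depending on only finitely many coordinates of $\omega$. A *solution* is a sequence $(x_t)$ with $(x_t,x_{t+1})\in W_t(\omega)$ for all $t$. Let $\mathcal F_d$ be the family of all sets $\{\omega\mid\text{a solution exists}\}$ arising from such systems. We shall use the fact that the convex hull of a $\sigma$-compact subset of $\mathbb R^m$ is $\sigma$-compact.

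**Lemma 6:** *Every set in $\mathcal F_d$ is the feasibility set of a simple program with $d$ state variables.*

Proof: A bounded convex $\sigma$-compact set $W\subset\mathbb R^m$ is the projection of a closed convex set $Y\subset\mathbb R^{m+1}$. This is known (compare [11]), and we recall an argument. If $W\ne\emptyset$, write $W=\bigcup_{n\ge1}K_n$ with nonempty compact convex $K_n$, and put

$$Y=\Big\{\Big(\sum_n\lambda_nk_n,\ u\Big)\ \Big|\ k_n\in K_n,\ \lambda_n\ge0,\ \sum_n\lambda_n=1,\ \sum_nn\lambda_n\le u\Big\}.$$

This set is convex. It is closed by a diagonal argument, since $\sum_{n>N}\lambda_n\le u/N$. Its projection is $W$, because a bounded convex subset of $\mathbb R^m$ contains the countable convex combinations of its points.

Do this for each of the finitely many values of $W_t(\omega)$, using the extra coordinate as the control. Let $f_t$ be the distance to $Y$, or $f_t=1$ if $W_t(\omega)=\emptyset$. q.e.d.

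We need two elementary facts on Borel sets. For open sets $O_0,O_1,\ldots\subset\Omega$, call $J(\omega)=(1_{O_j}(\omega))_j\in\Omega$ a *jump*.

(B1) For $n\ge1$, every set in $\Sigma^0_{n+1}$ is $J^{-1}(A)$ for some jump $J$ and some $A\in\Sigma^0_n$; likewise for $\Pi^0_{n+1}$ and $\Pi^0_n$. Indeed, the set is formed by $n$ alternating countable unions and intersections from open sets $O_j$ or their complements. Replace $O_j$ by $\{z\mid z_j=1\}$ in this expression.

(B2) Every set in $\Pi^0_2$ (resp. $\Pi^0_3$) consists of the points lying in infinitely many members of some sequence of clopen (resp. closed) sets. Indeed, write it as a decreasing intersection of open (resp. $F_\sigma$) sets, split each of these into disjoint clopen (resp. closed) pieces, and list all the pieces.

**Lemma 7:** $\Sigma^0_2\cup\Pi^0_2\subset\mathcal F_1$.

Proof: Let the sets $B_t$ be clopen, and consider the system

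$$0<x_t\le\delta_t,\qquad\rho_tx_t\le x_{t+1}\le1.$$

First take $\delta_t=1/(t+1)$, with $\rho_t=0$ on $B_t$ and $\rho_t=1$ elsewhere. A solution exists exactly when $\omega$ lies in infinitely many $B_t$.

Next take $\rho_t=1$, with $\delta_t=1/(t+1)$ on $B_t$ and $\delta_t=1$ elsewhere. A solution exists exactly when $\omega$ lies in only finitely many $B_t$. Now use (B2). q.e.d.

**Lemma 8:** *If $d\ge1$, $A\in\mathcal F_d$ and $J$ is a jump, then $J^{-1}(A)\in\mathcal F_{d+1}$.*

Proof: We place countably many copies of the old state space along tangents to a parabola, one for each guess about $J(\omega)$. The later periods will force the state onto the correct copy.

Let $W_t(z)$ be a system for $A$, depending only on the $z_j$ with $j<b_t$, where $b_0\le b_1\le\cdots$. Partition the positive integers into infinite sets $I_0,I_1,\dots$. Write $O_j$ as the disjoint union of clopen, possibly empty, sets $B_k$, $k\in I_j$.

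A *label at time $t$* is a subset $\nu$ of $\bigcup_{j<b_t}I_j$ with at most one element in each $I_j$. It determines a set $W_t(\nu)$, by putting $z_j=1$ exactly when $\nu$ meets $I_j$. A label $\nu$ at time $t+1$ restricts to a label $\nu^-$ at time $t$. The correct label is

$$\nu_t(\omega)=\Big\{k\in\bigcup_{j<b_t}I_j\ \Big|\ \omega\in B_k\Big\}.$$

It satisfies $W_t(\nu_t(\omega))=W_t(J(\omega))$.

With $\max\emptyset=0$, put

$$\theta(\nu)=\sum_{k\in\nu}4^{-k}\in[0,\tfrac13],\qquad\gamma(\nu)=\tfrac16\,4^{-\max\nu}.$$

If $k$ is the least integer belonging to exactly one of two labels $\nu,\nu^*$, then

$$\tfrac23\,4^{-k}\le|\theta(\nu)-\theta(\nu^*)|\le\tfrac43\,4^{-k},\tag{6}$$

and $k$ belongs to the label with the larger $\theta$. Writing $\theta=\theta(\nu)$ and $\gamma=\gamma(\nu)$, define an injective affine mapping of $[0,1]\times[0,1]^{d-1}$ into $\mathbb R^{d+1}$ by

$$L_\nu(y,v)=(\theta-\gamma y,\ \theta^2-2\theta\gamma y,\ v).$$

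Let $\widetilde W_t(\omega)$ be the convex hull of all pairs

$$(L_{\nu^-}(x),L_\nu(x')),\qquad(x,x')\in W_t(\nu^-),\tag{7}$$

where $\nu$ runs through the labels at time $t+1$ which agree with $\nu_{t+1}(\omega)$ on $\{1,\dots,3^t\}$. Up to a fixed translation of the state space, this is a system of dimension $d+1$. If $(x_t)$ solves the old system at $J(\omega)$, then $(L_{\nu_t(\omega)}(x_t))$ solves the new one at $\omega$.

For the converse fix $\omega$, put $\theta_t=\theta(\nu_t(\omega))$, and consider the affine functions

$$\ell_t(a,b,v)=b-2\theta_ta+\theta_t^2.$$

For a label $\nu$ at time $t$ and $\delta=\theta(\nu)-\theta_t$, we have $\ell_t(L_\nu(y,v))=\delta(\delta-2\gamma(\nu)y)$. If $\delta>0$, then (6) gives $\delta\ge4\gamma(\nu)$. Since $|\delta|\le\frac13$ and $\gamma(\nu)\le\frac16$, we obtain in all cases

$$\tfrac12\delta^2\le\ell_t(L_\nu(y,v))\le|\delta|.\tag{8}$$

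For a label $\nu$ occurring in (7), inequality (6) gives

$$|\theta(\nu^-)-\theta_t|\le2\,|\theta(\nu)-\theta_{t+1}|,\qquad|\theta(\nu^-)-\theta_t|\le4^{-3^t}.$$

By (8), each pair $(p,p')$ in (7) therefore satisfies

$$0\le\ell_t(p)\le4^{-3^t},\qquad\ell_t(p)^2\le8\,\ell_{t+1}(p').$$

These inequalities define a convex set, so they hold throughout $\widetilde W_t(\omega)$.

Let $(p_t)$ be a solution of the new system, and put $\lambda_t=\ell_t(p_t)/8\ge0$. Then $\lambda_t^2\le\lambda_{t+1}$, whence

$$\lambda_t^{2^{T-t}}\le\lambda_T\le4^{-3^T}\qquad(T\ge t).$$

Letting $T\to\infty$ shows that $\lambda_t=0$ for every $t$.

Write $(p_t,p_{t+1})$ as a convex combination, with positive weights, of pairs (7). Since $\ell_{t+1}(p_{t+1})=0$, it follows from (8) and (6) that all these pairs carry the label $\nu_{t+1}(\omega)$. By convexity of $W_t(J(\omega))$ and injectivity of the $L_\nu$, the points $x_t=L_{\nu_t(\omega)}^{-1}(p_t)$ solve the old system at $J(\omega)$. q.e.d.

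**Lemma 9:** $\Pi^0_5\subset\mathcal F_3$.

Proof: By (B1), write the given set as $J^{-1}(A)$ with $A\in\Pi^0_4$. The set $A$ is a countable intersection of sets in $\Sigma^0_3$. Applying (B2) to their complements, we find closed sets $C_k$ and numbers $n_k\in\mathbb N$ with the following property: $z\in A$ if and only if, for each $i$, only finitely many $k$ satisfy $n_k=i$ and $z\in C_k$.

Split the complement of $C_k$ into disjoint clopen sets numbered $1,2,\dots$. Put $\beta_k(z)=0$ if $z\in C_k$, and otherwise let $\beta_k(z)$ be the number of the piece containing $z$. Give a finite sequence $(a_0,\dots,a_k)$ of nonnegative integers the *level* $n_k$ if $a_k=0$, and the level $k$ otherwise. Then $z\in A$ if and only if the levels of the initial segments of $\beta(z)$ tend to infinity.

Enumerate the nonempty finite sequences as $\sigma_0,\sigma_1,\dots$, each after its proper initial segments. Call $t$ *true for $z$* if $\sigma_t$ is an initial segment of $\beta(z)$. This is a closed condition on $z$. Say that $T>t$ *stops* $t$ unless $\sigma_T$ both extends $\sigma_t$ and has strictly greater level. Let $r_t(z)$ be the least true $T$ which stops $t$, and $r_t(z)=\infty$ if there is none. Each set $\{r_t\ge m\}$, $m\in\mathbb N$, is open. Moreover:

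(α) If $z\in A$, then $r_t(z)=\infty$ for infinitely many $t$. Indeed, infinitely many true indices have a smaller level than all later true indices.

(β) If $z\notin A$, there are $t_0$ and infinitely many $T$ such that $r_t(z)\le T$ for $t_0\le t<T$. Indeed, let $i$ be the lower limit of the levels of the true indices, and choose $t_0$ such that all true $t\ge t_0$ have level at least $i$. Every true $T$ of level $i$ stops all $t$ with $t_0\le t<T$.

Let $R_t$ be the set of triples $(\omega,y,y')$ such that

$$0<y\le2^{-t^3},\qquad2^{-m}y\le y'\le1\ \text{ for some integer }m\text{ with }0\le m\le r_t(J(\omega)).$$

Inverse images of open sets under $J$ are $F_\sigma$, so $R_t$ is $\sigma$-compact. Its sections for fixed $\omega$ are convex.

We claim that a sequence $(y_t)$ with $(\omega,y_t,y_{t+1})\in R_t$ for all $t$ exists exactly when $J(\omega)\in A$. In case (α) take $y_t=2^{-s^3}$, where $s$ is the first index $s\ge t$ with $r_s(J(\omega))=\infty$. In case (β) such a sequence would satisfy $2^{-T^2}y_{t_0}\le y_T\le2^{-T^3}$ for infinitely many $T$, which is impossible.

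Finally put $p(\omega)=(\theta,\theta^2)$ with $\theta=\sum_{k\ge0}\omega_k4^{-k-1}$. Let $W_t(\omega)$ be the convex hull of the pairs

$$\big((p(\alpha),y),\ (p(\alpha),y')\big),$$

where $(\alpha,y,y')\in R_t$ and $\alpha$ agrees with $\omega$ in the first $t$ coordinates. This is a system of dimension $3$.

Along any solution the first two state coordinates are constant, and by continuity of $p$ they equal $p(\omega)$. A point of the parabola is not a convex combination of other points of the parabola, and $p$ is injective. Hence only pairs with $\alpha=\omega$ contribute. The solutions are thus exactly the sequences $(p(\omega),y_t)$ with $(\omega,y_t,y_{t+1})\in R_t$ for all $t$. q.e.d.

**Theorem 2:** *For every $d\ge1$ there is a simple program with $d$ state variables whose optimal value is not given by $d+1$ operations. For $d\ge3$, the feasibility sets of simple programs with $d$ state variables are exactly the sets in $\Pi^0_{d+2}$.*

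Proof: By Lemmas 7 and 8 and (B1), we have $\Sigma^0_{d+1}\cup\Pi^0_{d+1}\subset\mathcal F_d$ for all $d\ge1$. The Borel hierarchy is strict [12, Theorem 22.4], so there is $A_0\in\Sigma^0_{d+1}\setminus\Pi^0_{d+1}$. Letting the first coordinate of $\omega$ choose between two systems, we see that

$$A=\{(0,z)\mid z\in A_0\}\cup\{(1,z)\mid z\notin A_0\}$$

belongs to $\mathcal F_d$. Neither $A$ nor its complement lies in $\Sigma^0_{d+1}$. For the program supplied by Lemma 6 these two sets are $\{\Phi<1\}$ and $\{\Phi>0\}$. By Lemma 1, $\Phi$ is not given by $d+1$ operations.

Lemmas 9 and 8 and (B1) give $\Pi^0_{d+2}\subset\mathcal F_d$ for $d\ge3$. The second assertion follows from Lemma 6 and Theorem 1. q.e.d.

For $d\ge3$ nothing is saved by allowing arbitrary pointwise limits in place of suprema and infima.

**Corollary 2:** *For $d\ge3$ the largest Baire class of the optimal value of a simple program with $d$ state variables is $d+2$.*

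Proof: Functions of finite horizon are continuous as mappings into $[-\infty,\infty]$, so Theorem 1 gives class at most $d+2$. Choose a feasibility set in $\Pi^0_{d+2}\setminus\Sigma^0_{d+2}$. If $\Phi$ had class $d+1$, then $\{\Phi<1\}$ would lie in $\Sigma^0_{d+2}$. q.e.d.

**5.** We add two comments on the scope of these results. The lower bound uses a control variable and nonlinear constraints. We do not claim that $d+2$ is optimal without them, nor do we characterize the feasibility sets for $d=1,2$.

If the number of state variables may grow with $t$, measurability itself fails, by the usual coding of trees. Let $\omega=(\omega_\sigma)$ be a $0$–$1$ family indexed by the finite sequences $\sigma$ of nonnegative integers, and consider

$$y_\emptyset=1,\qquad0\le y_\sigma\le\omega_\sigma,\qquad n\Big(y_\sigma-\sum_{i<n}y_{(\sigma,i)}\Big)\le z_\sigma\quad(n\ge1).$$

If $y_\sigma>0$, then $y_{(\sigma,i)}>0$ for some $i$. So a solution yields an infinite branch on which $\omega_\sigma=1$. Conversely, the indicator of such a branch is a solution, with suitable $z_\sigma$. The set of $\omega$ having such a branch is not Borel [12, Theorem 27.1]. Imposing one constraint per period, and keeping in the state all variables introduced so far, puts this problem in the form (1) with growing state dimension.
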